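\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lat}{\mathcal{L}}

\title{\textbf{A Short Proof of the Latency Bound for Simplified
Successive-Cancellation Decoding of Polar Codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Hashemi, Mondelli, Fazeli,
Vardy, Cioffi, and Goldsmith on simplified successive-cancellation (SSC)
decoding. Consider the polar code of length $N$ for a binary memoryless
symmetric channel whose information bits occupy the synthetic channels with
Bhattacharyya parameter below $p_e/N$, where $p_e\in(0,1)$ is fixed. Let $\mu$
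be an upper bound on the scaling exponent, in the sense of the usual
eigenfunction inequality. The theorem states that, for every $\epsilon>0$ and
all large $N$, SSC decoding with $P<N$ processing elements has latency at most
$cN^{1-1/\mu}+(2+\epsilon)\frac NP\log_2\log_2\frac NP$. We derive both terms
from one moment bound: the first by Markov's inequality, and the second by a
telescoping sum. The only result that the proof imports is the one-step
recursion for the Bhattacharyya parameter. The argument gives $c=1$. A short
converse then shows that, unless the channel is noiseless or useless, the
fully-serial latency of these codes is $2N\log_2\log_2N+O(N)$.
\end{abstract}

%----------------------------------------------------
\section{Introduction}\label{sec:intro}
%----------------------------------------------------

Polar codes \cite{Ari09} achieve the capacity of every binary memoryless
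symmetric (BMS) channel under successive-cancellation (SC) decoding. At block
length $N$ and fixed error probability, their gap to capacity is
$O(N^{-1/\mu})$, where $\mu$ is an upper bound on the \emph{scaling exponent}.
One can take $\mu=4.714$ for all BMS channels and $\mu=3.639$ for the binary
erasure channel (BEC) \cite{MHU16}.

The SC decoder traverses a binary tree one node at a time, and the time spent at
a node depends on the number $P$ of processing elements \cite{Leroux13}. The
\emph{simplified SC} (SSC) decoder \cite{AK11} skips every subtree that contains
only frozen bits or only information bits. Mondelli, Hashemi, Cioffi, and
Goldsmith \cite{MHCG21} proved that its latency is $O(N^{1-1/\mu})$ when
$P=N/2$. Wang and Duursma \cite{WD21} obtained complexity $O(N\log_2\log_2N)$
for a pruned variant of polar codes; see also \cite{Wang21}. Hashemi
\emph{et al.} \cite[Theorem~1]{HMFVCG22} then treated conventional polar codes
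with general $P$. For the codes of Definition~\ref{def:code} below, for every
$\epsilon>0$, and for large $N$, they bounded the latency by
\begin{equation}\label{eq:known}
c\,N^{1-1/\mu}+(2+\epsilon)\frac NP\log_2\log_2\frac NP ,
\end{equation}
where $c$ is an absolute constant. Their proof cuts the tree into two parts,
prunes it at three chosen depths, and treats three ranges of $P$ separately. For
the upper part it needs a two-sided moderate deviations estimate, which builds
on lemmas from \cite{HAU14,MHU16,MHCG21}. For the lower part it uses the
multi-round pruning argument of \cite{MHCG21}.

This paper proves \eqref{eq:known} without these ingredients. To a channel with
Bhattacharyya parameter $Z$ we attach the number $X=-\log_2\min\{Z,1-Z^2\}$. A
polarization step at least doubles $X$ half of the time, and it never lowers $X$
by more than $1$. A linear recursion shows that a negative moment of $X$ decays
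geometrically. Markov's inequality then bounds the size of the SSC tree, which
gives the first term of \eqref{eq:known}. Summing the increments of $\log_2X$
bounds the average depth of the tree, which gives the second term. Neither
estimate involves $P$ or $\epsilon$.

Several of the ideas come from earlier work. Wang and Duursma \cite{WD21}
expressed complexity as the average depth of a pruned tree, which they bounded
through moderate deviations estimates for $\min\{Z,1-Z\}$. The use of $1-Z^2$
for bad channels goes back to Korada and Urbanke \cite{KU10}. The doubling of
$\log_2(1/Z)$ underlies the work of Ar{\i}kan and Telatar \cite{AT09}, its
simplification by Tal \cite{Tal17}, and the Chernoff-type estimates of
\cite{WD21b}. Our moment bound follows the pattern of \cite[Lemma~6]{MHU16},
which uses an eigenfunction in the middle of $[0,1]$ and the test function
$(Z(1-Z))^\alpha$ near the endpoints. Drift arguments of this type are standard
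for Markov chains \cite{MT09}. The simplification here comes from taking a
negative power of the \emph{logarithmic} quantity $X$ as the test function. This
one moment both counts the nodes of the tree and makes the errors in the drift
of $\log_2X$ summable.

Section~\ref{sec:prel} fixes the code construction and the latency model.
Section~\ref{sec:main} states and proves the latency bound, using two short
lemmas that are proved in the Appendix. Section~\ref{sec:tight}, which is not
needed for that proof, shows that the constant $2$ cannot be lowered.
Section~\ref{sec:summary} concludes.

%----------------------------------------------------
\section{Polar Coding Preliminaries}\label{sec:prel}
%----------------------------------------------------

\subsection{Polar Codes}

The Bhattacharyya parameter of a BMS channel $V$ is
$Z(V)=\sum_y\sqrt{V(y\mid0)V(y\mid1)}\in[0,1]$. One polarization step turns $V$
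into two BMS channels $V^0$ and $V^1$, called its \emph{children}. By
\cite[Proposition~5]{Ari09} and \cite[Exercise~4.62]{RU08}, if $x=Z(V)$, then
\begin{equation}\label{eq:step}
Z(V^1)=x^2,\qquad
Z(V^0)\in J(x)\triangleq\left[x\sqrt{2-x^2},\;2x-x^2\right].
\end{equation}
The children of a BEC are BECs, and in that case $Z(V^0)=2x-x^2$.

Starting from the transmission channel $W$ and iterating, we label the nodes of
a binary tree by channels. Let $W_0=W,W_1,W_2,\ldots$ be the labels along a
random path from the root that picks each child with probability $1/2$, and let
$Z_k=Z(W_k)$. The $N=2^n$ labels at depth $n$ are the \emph{synthetic channels}.

\begin{definition}[Code construction]\label{def:code}
For $p_e\in(0,1)$ and $N=2^n$, the code $\mathcal C_{\rm polar}(p_e,W,N)$
carries an information bit on each synthetic channel $V$ with $Z(V)<p_e/N$. All
other positions are frozen.
\end{definition}

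\begin{definition}[Upper bound on scaling exponent]\label{def:mu}
A number $\mu>0$ is an upper bound on the scaling exponent if some function
$h:[0,1]\to[0,1]$, zero at $0$ and $1$ and positive elsewhere, satisfies
\begin{equation}\label{eq:lambda}
\lambda\triangleq\sup_{x\in(0,1),\;y\in J(x)}\frac{h(x^2)+h(y)}{2h(x)}
<2^{-1/\mu}.
\end{equation}
\end{definition}

Both definitions are those of \cite{HMFVCG22}. No regularity of $h$ is assumed.

\subsection{Successive-Cancellation Decoding}

The SC decoder traverses the tree down to depth $n$, from left to right. On an
edge from depth $k$ to depth $k+1$ it computes $2^{n-k-1}$ log-likelihood
ratios, and it can compute $P$ of them at a time. This edge therefore has
\emph{decoding weight} $\lceil2^{n-k-1}/P\rceil$. As in \cite{HMFVCG22}, the
latency of a decoder is the total weight of the edges that it visits.

\subsection{Simplified Successive-Cancellation Decoding}

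A node is \emph{Rate-0} if all the leaves of its subtree are frozen, and
\emph{Rate-1} if they all carry information. We call every other node
\emph{mixed}. The SSC decoder does not descend below Rate-0 and Rate-1 nodes.
Ancestors of mixed nodes are mixed, so the decoder visits exactly the edges that
join a mixed node to its two children.

Let $q_k$ be the fraction of the nodes at depth $k$ that are mixed.
Equivalently, $q_k$ is the probability that the random path is at a mixed node
after $k$ steps. The latency of SSC decoding is
\begin{equation}\label{eq:latency}
\Lat=\sum_{k=0}^{n-1}2^{k+1}q_k\left\lceil\frac{2^{n-k-1}}P\right\rceil
\;\le\;\sum_{k=0}^{n-1}2^{k+1}q_k+\frac NP\sum_{k=0}^{n-1}q_k .
\end{equation}
On the right, the first sum is the number of edges of the SSC tree, and the
second sum is the average depth at which the random path reaches a leaf of that
tree.

%----------------------------------------------------
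\section{Latency of SSC Decoding with $P$ Processing Elements}\label{sec:main}
%----------------------------------------------------

\begin{theorem}[Latency of SSC decoding]\label{thm:main}
Let $W$ be a BMS channel, let $\mu$ and $h$ be as in Definition~\ref{def:mu},
and fix $p_e\in(0,1)$. For every $\epsilon>0$ there is $\bar N(\epsilon)$ such
that, for all $N=2^n\ge\bar N(\epsilon)$ and all integers $1\le P<N$, the
latency of SSC decoding of $\mathcal C_{\rm polar}(p_e,W,N)$ with $P$ processing
elements satisfies
\begin{equation}\label{eq:main}
\Lat\le N^{1-1/\mu}+(2+\epsilon)\frac NP\log_2\log_2\frac NP .
\end{equation}
The threshold $\bar N(\epsilon)$ may depend on $p_e$, $\mu$, and $h$, but not on
$W$ or $P$.
\end{theorem}

This is Theorem~1 of \cite{HMFVCG22} with $c=1$. The range $P<N$ is the range in
which the right-hand side is defined, and it contains the fully-serial case
$P=1$ and the fully-parallel case $P=N/2$.

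If $W$ is a BEC, the theorem and its proof remain valid when the supremum in
\eqref{eq:lambda} is restricted to $y=2x-x^2$, provided that $h$ is bounded away
from zero on compact subsets of $(0,1)$. Every continuous $h$ has this property.
The earlier proof also needs such a lower bound on $h$, through the constant in
\cite[Lemma~6]{MHU16}.

The idea of the proof is to measure polarization towards $0$ and towards $1$ by
a single number. For a BMS channel $V$, set
\begin{equation}\label{eq:X}
U(V)=1-Z(V)^2,\qquad X(V)=-\log_2\min\{Z(V),U(V)\},
\end{equation}
and let $X_k=X(W_k)$. The minimum is at most $1/\sqrt2$, so
$X(V)\in[1/2,\infty]$. Negative powers of $\infty$ are read as $0$. We will see
that the decoder stops descending once $X_k$ reaches $3n$. This takes about
$\log_2n$ doublings, and each step provides one with probability $1/2$, which
explains the constant $2$.

We use two lemmas, both proved in the Appendix. The first records what
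\eqref{eq:step} says about $X$. Its second part is a form of
\cite[Lemma~2]{MHCG21}.

\begin{lemma}[Doubling and pruning]\label{lem:step}
\emph{(i)} Both children of a BMS channel $V$ have $X\ge X(V)-1$, and at least
one of them has $X\ge2X(V)$.
\emph{(ii)} If $N>1/p_e$, then every mixed node has $X<3n$.
\end{lemma}

\begin{lemma}[Moment bound]\label{lem:moment}
Let $\mu$ and $h$ be as in Definition~\ref{def:mu}. There are constants
$\theta\ge1$, $C>0$, and $\rho$ with $1/2<\rho<2^{-1/\mu}$, depending only on
$\mu$ and $h$, such that for every BMS channel $W$ and every $k\ge0$,
\begin{equation}\label{eq:moment}
\E\left[X_k^{-\theta}\right]\le C\rho^k .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $N>1/p_e$ and put $a=1-1/\mu$. Lemma~\ref{lem:moment} gives
$1<2\rho<2^a$, and in particular $a>0$. We bound the two sums in
\eqref{eq:latency}.

\medskip\noindent\textbf{Size of the tree.}
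By Lemma~\ref{lem:step}(ii), Markov's inequality, and \eqref{eq:moment},
\begin{equation}\label{eq:q}
q_k\le\Prob(X_k<3n)\le C(3n)^\theta\rho^k .
\end{equation}
Hence
\begin{equation}\label{eq:size}
\sum_{k=0}^{n-1}2^{k+1}q_k\le2Cn(3n)^\theta(2\rho)^n=o(N^a).
\end{equation}

\medskip\noindent\textbf{Average depth.}
Let $F_k=\log_2\min\{X_k,6n\}$, so that $-1\le F_k\le\log_2(6n)$.
Lemma~\ref{lem:step}(i) gives $X_k\le X_{k+1}+1$, and therefore
\[
F_k-F_{k+1}\le\log_2\left(1+\frac1{X_{k+1}}\right)\le\frac2{X_{k+1}} .
\]
Thus $F_{k+1}-F_k+2/X_{k+1}$ is always nonnegative. It is at least $1$ when
$X_k<3n$ and $X_{k+1}\ge2X_k$, and by Lemma~\ref{lem:step} this event has
probability at least $q_k/2$. Taking expectations,
\begin{equation}\label{eq:drift}
\frac{q_k}2\le\E[F_{k+1}]-\E[F_k]+2\,\E\left[X_{k+1}^{-1}\right].
\end{equation}
By Jensen's inequality and \eqref{eq:moment},
\begin{equation}\label{eq:S}
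\sum_{k\ge0}\E\left[X_k^{-1}\right]
\le S\triangleq\sum_{k\ge0}(C\rho^k)^{1/\theta}<\infty .
\end{equation}
Summing \eqref{eq:drift} over $k$ gives
\begin{equation}\label{eq:depth}
\sum_{k=0}^{n-1}q_k\le2\bigl(\log_2(6n)+1\bigr)+4S=2\log_2\log_2N+B,
\end{equation}
where $B$ depends only on $\mu$ and $h$.

\medskip\noindent\textbf{Conclusion.}
Inserting \eqref{eq:size} and \eqref{eq:depth} into \eqref{eq:latency}, we
obtain, uniformly in $W$ and $P$,
\begin{equation}\label{eq:sharp}
\Lat\le o(N^a)+\frac NP\left(2\log_2\log_2N+B\right).
\end{equation}
It remains to replace $N$ by $N/P$ inside the logarithm. If $N/P\ge N^{a/2}$,
then $\log_2\log_2(N/P)\ge\log_2\log_2N-\log_2(2/a)$, so for large $N$ the last
term of \eqref{eq:sharp} is at most the last term of \eqref{eq:main}. If
$N/P<N^{a/2}$, then both of these terms are $O(nN^{a/2})=o(N^a)$ in absolute
value, because $1/N\le\log_2(N/P)\le n$. Hence \eqref{eq:main} holds for all
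large $N$.
\end{proof}

%----------------------------------------------------
\section{Tightness of the Constant}\label{sec:tight}
%----------------------------------------------------

The simulations in \cite{HMFVCG22} suggest that the constant $2$ is exact. This
section confirms it by reversing the telescoping argument.

\begin{proposition}[Lower bound on latency]\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, suppose that $0<Z(W)<1$. Then there is
a constant $B'$, independent of $N$ and $P$, such that
$\Lat\ge\frac NP(2\log_2\log_2N-B')$ for all large $N$ and all $P$. For $P=1$,
\[
\Lat=2N\log_2\log_2N+O(N).
\]
\end{proposition}

\begin{proof}
By the equality in \eqref{eq:latency}, $\Lat\ge\frac NP\sum_{k<n}q_k$, with
equality for $P=1$. In view of \eqref{eq:depth}, it suffices to show that
$\sum_{k<n}q_k\ge2\log_2n-O(1)$.

For a channel $V$, write $Z=Z(V)$ and $U=U(V)$. By \eqref{eq:step},
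\[
Z(V^1)=Z^2,\qquad U(V^1)\ge U,\qquad Z(V^0)\ge Z,\qquad
U(V^0)\ge(1-Z)^2\ge U^2/4 .
\]
Also $\max\{Z,U\}\ge1/2$, since $Z+U\ge1$. If $Z\le U$, these bounds give
$X(V^1)\le2X(V)$ and $X(V^0)\le X(V)+4$. If $U<Z$, they give
$X(V^0)\le2X(V)+2$ and $X(V^1)\le X(V)+2$. So every $X_k$ is finite and, given
the first $k$ steps, the expectation of $\log_2X_{k+1}-\log_2X_k$ is at most
$\frac12+\log_2(1+4/X_k)\le\frac12+6/X_k$.

Let $\tau\le n$ be the depth of the first node on the random path that is not
mixed. The event $\{\tau>k\}$ is determined by the first $k$ steps and has
probability $q_k$. Summing the increments over $k<\tau$ and using \eqref{eq:S},
\begin{equation}\label{eq:reverse}
\E[\log_2X_\tau]\le\log_2X_0+\frac12\sum_{k=0}^{n-1}q_k+6S .
\end{equation}

Suppose that $\tau\le n/2$. If the node at depth $\tau$ is Rate-1, then
$Z_\tau<1/N$, because the steps $V\mapsto V^0$ do not decrease $Z$ and lead to
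an information bit. If it is Rate-0, then the steps $V\mapsto V^1$ lead to a
frozen bit, so $Z_\tau^{2^{n-\tau}}\ge p_e/N>N^{-2}$, and
\[
1-Z_\tau^2\le-2\ln Z_\tau\le\frac{4\ln N}{\sqrt N}.
\]
In both cases $X_\tau\ge n/4$ for large $N$. By \eqref{eq:q},
$\Prob(\tau>n/2)=q_{\lfloor n/2\rfloor}$ is exponentially small in $n$, and
$\log_2X_\tau\ge-1$ always. Hence $\E[\log_2X_\tau]\ge\log_2n-O(1)$, and
\eqref{eq:reverse} completes the proof.
\end{proof}

%----------------------------------------------------
\section{Summary}\label{sec:summary}
%----------------------------------------------------

The latency of SSC decoding is at most the size of the SSC tree plus $N/P$ times
its average depth. For the codes of Definition~\ref{def:code} with fixed $p_e$,
and for $\mu$ as in Definition~\ref{def:mu}, one moment bound shows that the
size is $o(N^{1-1/\mu})$ and that the average depth is at most
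$2\log_2\log_2N+O(1)$. These two estimates imply the theorem of Hashemi
\emph{et al.} When $0<Z(W)<1$, the second is exact up to an additive constant.

%----------------------------------------------------
\appendix[Proofs]
%----------------------------------------------------

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $Z=Z(V)$ and $U=U(V)$. By \eqref{eq:step},
\[
Z(V^1)=Z^2,\qquad Z(V^0)\le2Z,
\]
\[
U(V^0)\le1-Z^2(2-Z^2)=U^2,\qquad U(V^1)=1-Z^4\le2U .
\]
So each of $Z$ and $U$ is at most squared in one child, and at most doubled in
both. Applying this to the smaller of the two proves (i).

For (ii), take a node with $X\ge3n$. One of $Z$ and $U$ is at most $N^{-3}$
there, and the same quantity is at most $2^nN^{-3}=N^{-2}$ at every leaf of its
subtree. If this quantity is $Z$, then the node is Rate-1, since
$N^{-2}<p_e/N$. If it is $U$, then all these leaves have
$Z\ge Z^2\ge3/4>p_e/N$, and the node is Rate-0.
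\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We first note three consequences of \eqref{eq:lambda}.
\begin{enumerate}
\item[(a)] $\E[h(Z_k)]\le\lambda^k$. This follows from \eqref{eq:step} by
induction, since the values $0$ and $1$ are absorbing and $h$ vanishes there.
\item[(b)] $\lambda\ge1/2$. To see this, take the supremum over $x\in(0,1)$ in
$h(x^2)\le2\lambda h(x)$.
\item[(c)] $\inf_Kh>0$ for every compact $K\subset(0,1)$. Indeed, for
$x_0\in(0,1)$ the interval $J(x_0)\subset(0,1)$ has an interior point $y$. For
all $x$ near $x_0$ we have $y\in J(x)$, and so $h(x)\ge h(y)/(2\lambda)>0$.
Finitely many such neighborhoods cover $K$.
\end{enumerate}
In the BEC variant, (a) and (b) hold for the same reasons, and (c) is assumed.

Fix $\rho\in(\lambda,2^{-1/\mu})$. By (b), $\rho>1/2$. We can therefore choose
first $\theta\ge1$ and then $\ell>1$ so large that
\[
\frac{2^{-\theta}+(1-1/\ell)^{-\theta}}2\le\rho .
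\]
If $X_k>\ell$, then by Lemma~\ref{lem:step}(i) one child has $X\ge2X_k$ and the
other has $X\ge(1-1/\ell)X_k$. In this case the conditional expectation of
$X_{k+1}^{-\theta}$, given the first $k$ steps, is at most $\rho X_k^{-\theta}$.

If $X_k\le\ell$, we use the trivial bound $X_{k+1}^{-\theta}\le2^\theta$. In
this case $Z_k$ lies in $K=[2^{-\ell},\sqrt{1-2^{-\ell}}]$, and by (a), (c), and
Markov's inequality this has probability at most $\lambda^k/\inf_Kh$.

With $m_k=\E[X_k^{-\theta}]$ and $A=2^\theta/\inf_Kh$, we conclude that
\[
m_{k+1}\le\rho\,m_k+A\lambda^k,\qquad\text{that is,}\qquad
m_{k+1}+\frac{A\lambda^{k+1}}{\rho-\lambda}
\le\rho\left(m_k+\frac{A\lambda^k}{\rho-\lambda}\right).
\]
Since $m_0\le2^\theta$, the bound \eqref{eq:moment} holds with
$C=2^\theta+A/(\rho-\lambda)$.
\end{proof}

\end{document}
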